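# When Absolute Continuity Rules Out Observable Behavior: Testing Rational Learning on a Single Play Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandroni (98) argued, allowing approximate best responses, that absolute continuity excludes no observable behavior that converges to Nash equilibrium. This paper keeps best responses exact. It considers an observer who knows the game (finite, discounted and perfectly monitored) and sees one infinite play path. Suppose that some equilibrium generates, with positive long-run frequency, a finite pattern that no deterministic equilibrium path contains. Then a single event has probability zero under *all* learning processes that satisfy absolute continuity, and probability one under a process that converges to Nash equilibrium. The condition holds for sufficiently patient players in almost every stage game with a feasible, strictly individually rational payoff. In those games a second event has probability zero under *all* Nash equilibria, and probability one under a process with a grain of truth. For almost every stage game, and every discount factor close enough to zero or to one, we determine which of the three hypotheses can be told apart.

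**Key words:** Repeated Games, Bayesian Learning, Absolute Continuity, Testable Implications.

## 1. Introduction

Kalai and Lehrer (93) proved that Bayesian players come to play an approximate Nash equilibrium, provided the true distribution of play is absolutely continuous with respect to their beliefs. This places absolute continuity between two other hypotheses. It asks less than that the players be in equilibrium, and more than that they converge to equilibrium.

Sandroni (98) asked whether the second gap shows in behavior. Under a lower bound on mixing probabilities, he proved that convergent behavior is an approximate best response to nearby beliefs that satisfy absolute continuity. He concluded that the hypothesis costs nothing observable.

The players of the theory, however, optimize exactly. I ask whether an outside observer can then tell the three hypotheses apart. The observer knows the payoffs and the discount factor, and sees one infinite path. He does not see beliefs or mixing probabilities. So he can reject a hypothesis only on an event that is null for all the beliefs and strategies it permits.

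This is a demanding requirement. In a coordination game, every sequence of coordinated outcomes, however irregular, is the path of some equilibrium. In general, showing that a distribution of play is singular to each equilibrium play does not produce a test, because each realization may be explained by a different equilibrium.

I obtain three results.

1. Call randomization *essential* if some equilibrium generates, with positive long-run frequency, a pattern that no deterministic equilibrium path contains. In every game and at every discount factor where this holds, absolute continuity rules out observable behavior that converges to Nash equilibrium. So does any hypothesis that imposes a speed of learning, however slow.

2. Take a generic stage game with a feasible, strictly individually rational payoff, and sufficiently patient players. Then randomization is essential. Moreover, Nash equilibrium rules out behavior that absolute continuity permits, even when each player is almost sure of the opponents' actual strategies.

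3. For generic stage games and discount factors close to zero or one, I give necessary and sufficient conditions for each gap to be observable.

The idea behind the first result is as follows. A pattern that no deterministic equilibrium can sustain has a price in unpredictability, and some equilibrium makes the best trade between the frequency of the pattern and the entropy of play. Learning players may beat this benchmark, but absolute continuity bounds their advantage by a rate that is the same for all beliefs. Now let the players believe in the best equilibrium, and let one of them tilt his mixing probabilities by slowly vanishing amounts with random signs. He still optimizes exactly and the pattern keeps its frequency. To an observer who knows the signs, however, play is too predictable for absolute continuity.

For the second result, I construct episodes in which a small error in beliefs creates a small incentive gap. Any equilibrium can close the gap only by leaving the episode with a comparatively large probability. The errors are compatible with a grain of truth, while the probabilities of leaving have an infinite sum. Related work is discussed in the concluding section.

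## 2. The Model

### 2.1. The Stage Game

1. There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$.

2. Payoffs are $u:A\to\mathbb R^n$. Except in examples, they are scaled so that $|u_i|\le1$. The feasible set $F$ is the convex hull of $u(A)$.

3. Player $i$'s minmax payoff, against independently mixing opponents, is $m_i$. A vector $v$ is *strictly individually rational* if $v_i>m_i$ for all $i$.

### 2.2. The Infinitely Repeated Game

1. Actions are perfectly observed, and there is no public randomization device. A path is $\omega=(\omega_0,\omega_1,\dots)\in\Omega=A^\infty$. Its first $t$ profiles form the history $\omega(t)$, and the remaining ones form the tail $\sigma^t\omega$.

2. The discount factor is $\delta\in(0,1)$, and $\gamma=1-\delta$. A path pays $U(\omega)=\gamma\sum_t\delta^tu(\omega_t)$.

3. A behavior strategy profile $f$ induces a *play* $\mu_f$, a probability measure on $\Omega$, and an expected payoff $V(f)$. After a history $h$, the continuations of a profile $f$ and of a measure $P$ are $f_h$ and $P_h$.

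4. Player $i$'s beliefs are a strategy profile $f^i$ with $f^i_i=f_i$. A *learning process* consists of $f,f^1,\dots,f^n$ such that each $f_i$ is an exact best response to $f^i_{-i}$, and $\mu_{f^i}(h)>0$ for every finite history with $\mu_f(h)>0$. Its continuation after such a history is again a learning process.

5. Let $\|P-Q\|$ be the total variation distance, and $\|P-Q\|_k$ its restriction to the first $k$ periods. The metric $d(P,Q)=\sum_{k\ge1}2^{-k}\|P-Q\|_k$ induces the weak topology. The forecast error at date $t$ is
$$e_t(\omega)=\max_i\,d\big((\mu_f)_{\omega(t)},(\mu_{f^i})_{\omega(t)}\big).$$

6. The set $\mathcal N$ of Nash equilibrium plays is weakly compact. It is closed under continuation after histories of positive probability.

7. A path $\omega$ is an *equilibrium path* if the point mass on it belongs to $\mathcal N$. Since departures can be punished by minmaxing, this means that
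$$\gamma u_i(a_i,\omega_{t,-i})+\delta m_i\le U_i(\sigma^t\omega)\quad\text{for all }t,\ i,\ a_i\ne\omega_{t,i}.\tag{1}$$
The path is *strict* if all these inequalities are strict.

## 3. The Motivating Example

Let $\delta=0.9$ in the prisoner's dilemma

$$\begin{array}{c|cc}&C&D\\\hline C&(2,2)&(-1,3)\\ D&(3,-1)&(0,0)\end{array}$$

Both minmax payoffs are zero. Let $\varepsilon_k$ be either $1/k$ or $1/k^2$. Play follows a deterministic path made of episodes $k=k_0,k_0+1,\dots$, with $k_0$ large.

Episode $k$ starts with a counter $y=-\varepsilon_k$. For $k$ periods, the players choose $(C,D)$ if $y<1/2$ and $(C,C)$ otherwise, and $y$ is then replaced by $(y-0.1u_1)/0.9$. The episode ends with three periods of $(D,C)$. After the first period the counter stays in $(0,2/3]$. If its rule were applied forever, it would equal player 1's continuation payoff. So the path gives player 1 a payoff within $4(0.9)^k$ of $-\varepsilon_k$ at the start of episode $k$.

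Each player expects any departure of his own to be answered by permanent defection. Player 2 has correct beliefs. Player 1 thinks that in the first period of episode $k$, with probability $\varepsilon_k$, player 2 will cooperate, and that if $(C,C)$ results she will cooperate forever. He would then defect forever.

Both players optimize.

- At the start of an episode, conforming gives player 1 a subjective payoff of at least $-\varepsilon_k-4(0.9)^k+2.9\varepsilon_k$. Defecting gives $0.3\varepsilon_k$, which is less.
- The closing block, in which he plays his dominant action, is therefore worth at least $3(1-0.9^3)>2/3$ to him. So his value in the intermediate periods is at least $y$, which exceeds his payoff from defecting ($0$ or $0.3$).
- Player 2's value always exceeds $1$, while a departure gives her at most $0.3$.

Let $Z$ be the countable set of paths that share a tail with this one.

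**The case $\varepsilon_k=1/k$.** Forecast errors vanish. Suppose that some learning process satisfying absolute continuity gave positive probability to a path in $Z$. Player 1's beliefs would do so too. His probabilities $p_k$ that play leaves the path in episode $k$ would then be summable. But he can guarantee zero, so $0\le-\varepsilon_k+4(0.9)^k+4p_k$, a contradiction. Absolute continuity rules out $Z$.

**The case $\varepsilon_k=1/k^2$.** Player 1 gives the true path probability $\prod_k(1-\varepsilon_k)>0$, so absolute continuity holds. Suppose that an equilibrium follows the first $k$ periods of episode $k$ with probability $1-p\ge1/2$. The profiles $(C,C)$ and $(C,D)$ maximize $u_1+3u_2$. Lemma A.2 then shows that player 1 gets at most $-1/k^2+O(p^2+0.9^k)$. Hence $p$ is at least a constant times $1/k$. These bounds have an infinite sum, so every equilibrium gives $Z$ probability zero.

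## 4. Main Concepts and Results

**Definition 4.1** A learning process satisfies

- **(N)** if $f^i=f$ for all $i$, so that $f$ is a Nash equilibrium;
- **(AC)** if $\mu_f\ll\mu_{f^i}$ for all $i$;
- **(W)** if $e_t\to0$, $\mu_f$-almost surely.

Each hypothesis implies the next. By the following result, under (W) both beliefs and play approach $\mathcal N$. Thus (W) is convergence to Nash equilibrium in Sandroni's sense.

**Proposition 4.1** (Sandroni (98), Proposition 4.5) *For every $\varepsilon>0$ there is $\eta>0$ such that every learning process with $e_0\le\eta$ has $d(\mu_f,\mathcal N)\le\varepsilon$.*

Early mistakes are not evidence against a theory of learning. I therefore use only events that ignore any initial segment of play.

**Definition 4.2** A measurable set $Z\subset\Omega$ is a *long-run event* if $\sigma^{-1}Z=Z$. A hypothesis *rules out* $Z$ if $\mu_f(Z)=0$ for every learning process that satisfies it.

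Two hypotheses are *observationally equivalent* if they rule out the same long-run events. One is *observably weaker* than another if some process satisfying the first gives probability one to a long-run event that the second rules out.

**Definition 4.3** A *mixed pattern* is a finite history with which no equilibrium path begins. *Randomization is essential* if there are a mixed pattern $h^*$ and $P\in\mathcal N$ such that
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}P(\sigma^t\omega\text{ begins with }h^*)>0.$$

For instance, suppose that a stage equilibrium gives positive probability to a profile $a$ with $u_i(a)<m_i$ for some $i$. A long run of $a$ is a mixed pattern, so randomization is essential at every discount factor. This covers matching pennies, the battle of the sexes, and the coordination game in Sandroni's motivating example.

The first main result needs neither genericity nor patience.

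**Proposition 4.2** *If randomization is essential, then (W) is observably weaker than (AC).*

*More generally, suppose randomization is essential, and let $\beta_T\ge1$ satisfy $\beta_T/T\to0$. Then there are a long-run event $Z$, a Nash equilibrium $g$ and a learning process with strategies $f$ such that:*

1. *every learning process with $\sum_{t<T}e_t=O(\beta_T)$ almost surely gives $Z$ probability zero;*
2. *$\mu_f(Z)=1$;*
3. *each player believes that the others follow $g$, and $\max_{h\in A^t}\|f(h)-g(h)\|\to0$.*

Proof - See Appendix.

The rejected process converges to one fixed equilibrium, uniformly over histories. It is also almost absolutely continuous in Sandroni's sense, as one sees by replacing the beliefs with the truth from a late date on. There is no conflict with his theorem, since the strategies need only be approximately optimal for these modified beliefs.

Some assumption on the game is needed.

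**Proposition 4.3** *If every equilibrium play is a point mass on a strict path, then (N), (AC) and (W) are observationally equivalent.*

Proof - See Appendix.

I now compare absolute continuity with equilibrium.

**Definition 4.4** The stage game is *generic* if

1. all its equilibria are regular in the sense of Harsanyi (73); and
2. for every nonempty set $I$ of players, the vectors $u_I(a)=(u_i(a))_{i\in I}$ of any $|I|+1$ distinct profiles are affinely independent.

Generic games form an open set of full Lebesgue measure. In such a game no player is indifferent between two pure profiles, and $F$ has nonempty interior.

**Definition 4.5** A learning process has a *grain of truth of size $1-\eta$* if each $f^i_j$ is equivalent, in the sense of Kuhn's theorem, to a lottery over strategies that gives $f_j$ probability at least $1-\eta$.

For $\eta<1$ this implies (AC). The second main result is the following.

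**Proposition 4.4** *Let the stage game be generic and have a feasible, strictly individually rational payoff. There is $\bar\delta<1$ such that, for every $\delta>\bar\delta$:*

1. *randomization is essential;*
2. *for every $\eta\in(0,1)$, some learning process with a grain of truth of size $1-\eta$ gives probability one to a long-run event that (N) rules out.*

Proof - See Appendix.

For impatient players this second gap disappears.

**Proposition 4.5** *Let the stage game be generic. There is $\underline\delta>0$ such that, for $\delta<\underline\delta$ and every process satisfying (AC), some subgame perfect equilibrium $g$ has*
$$\|\mu_{f_{\omega(t)}}-\mu_{g_{\omega(t)}}\|\to0\qquad\mu_f\text{-almost surely}.$$
*In particular, (N) and (AC) are then observationally equivalent.*

Proof - See Appendix.

Together these propositions settle both ends of the range of discount factors.

**Proposition 4.6** *Every generic stage game has thresholds $0<\underline\delta<\bar\delta<1$ for which the following table holds.*

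| Discount factor | Stage game | (AC) relative to (N) | (W) relative to (AC) |
|---|---|---|---|
| $\delta<\underline\delta$ | all equilibria are pure | equivalent | equivalent |
| $\delta<\underline\delta$ | some equilibrium is not pure | equivalent | observably weaker |
| $\delta>\bar\delta$ | no feasible payoff is strictly individually rational | equivalent | equivalent |
| $\delta>\bar\delta$ | some feasible payoff is strictly individually rational | observably weaker | observably weaker |

Proof - See Appendix.

**Remark:** Each separating event is valid against an entire hypothesis, but it is designed to detect a particular alternative. I do not claim that every process violating a hypothesis can be detected. Nor do the assumptions of Propositions 4.2 and 4.3 cover all cases, so the classification at intermediate discount factors remains open.

## 5. Conclusion

Two earlier results are closest to this paper. Sandroni (98) closes his analysis with a matching pennies example, in which exact best responses to his modified beliefs do not reproduce the original behavior. Proposition 4.2 develops that remark. It treats every game in which randomization is essential, and it excludes all absolutely continuous explanations of the data at once.

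Levy (15) answered a question of Kalai and Lehrer with a counterexample in which the play of rational learners stays singular to every equilibrium play. Proposition 4.4 gives one event that works against all equilibria simultaneously, for patient players in almost every game with a feasible, strictly individually rational payoff.

Nachbar (97), Foster and Young (01), Noguchi (15) and Norman (22) study whether priors that lead to learning are available to the players. The question here is what such priors imply for the data. Sandroni and Smorodinsky (99) showed that absolute continuity imposes a speed on the convergence of beliefs. Proposition 4.2 shows when a speed leaves a trace in actions alone.

Several tools are borrowed. Entropy is used as a cost of randomization by Neyman and Okada (00) and Gossner and Vieille (02). Testing with nonnegative supermartingales goes back to Ville (39). Lemma A.1 is a form of the Hellinger criterion of Kabanov, Liptser and Shiryaev. Lemma A.3 is a version of a lemma of Sorin (86) and Fudenberg and Maskin (91).

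## Appendix

The letter $C$ denotes constants that may change from line to line. Payoff vectors carry the maximum norm.

For an event $Z_0$, let $[Z_0]$ be the set of paths $\omega$ such that $(h,\sigma^t\omega)\in Z_0$ for some history $h$ and date $t$. This is a long-run event containing $Z_0$. A hypothesis that is preserved by continuation rules out $[Z_0]$ as soon as
$$\mu_f\{\omega:(h,\omega)\in Z_0\}=0\quad\text{for every }h\text{ and every process satisfying the hypothesis}.\tag{2}$$

**Lemma A.1** *Let $\mu\ll\nu$, and put*
$$H_{t,k}^2=\sum_{h\in A^k}\Big(\sqrt{\mu_{\omega(t)}(h)}-\sqrt{\nu_{\omega(t)}(h)}\Big)^2.$$
*Then $\sum_t\sum_k2^{-k}H_{t,k}^2<\infty$, $\mu$-almost surely. Consequently, (AC) implies $\sum_{t<T}e_t=O(\sqrt T)$ almost surely.*

Proof - Let $\Lambda_t=\mu(\omega(t))/\nu(\omega(t))$. Then
$$E_\nu\big[\sqrt{\Lambda_{t+k}}\mid\omega(t)\big]=\sqrt{\Lambda_t}\,(1-H_{t,k}^2/2).$$
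Since $E_\nu\sqrt{\Lambda_t}\in[0,1]$, telescoping gives $\sum_tE_\nu[\sqrt{\Lambda_t}H_{t,k}^2]\le2k$. So $\sum_t\sqrt{\Lambda_t}\sum_k2^{-k}H_{t,k}^2$ is finite $\nu$-almost surely, and hence $\mu$-almost surely. Under $\mu$, the process $1/\Lambda_t$ is a nonnegative supermartingale, so $\inf_t\Lambda_t>0$. This proves the first claim. The second follows from $\|\mu_{\omega(t)}-\nu_{\omega(t)}\|_k\le H_{t,k}$ and the Cauchy-Schwarz inequality.

q.e.d.

### Proof of Proposition 4.2

By Lemma A.1, the first statement follows from the second with $\beta_T=\sqrt T$.

Let $h^*$ be as in Definition 4.3, and let $\alpha>0$ be the upper limit there. Let $\chi(\omega)$ indicate that $\omega$ begins with $h^*$, and put $\kappa=\alpha/(2\log|A|)$. For any probability measure $P$ on $\Omega$, define
$$S_T(\omega;P)=\sum_{t<T}\chi(\sigma^t\omega)+\kappa\log P(\omega(T)),\qquad R_T(P)=E_P\,S_T(\cdot\,;P).$$
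Thus $R_T$ is the expected number of occurrences of $h^*$, less $\kappa$ times the entropy of the first $T$ periods. It is weakly continuous, $|R_T|\le T$, and
$$R_{T+L}(P)=R_T(P)+E_P\,R_L(P_{\omega(T)}).$$
Hence $M_T=\max_{\mathcal N}R_T$ is subadditive, and $\rho=\lim M_T/T$ exists. The choice of $\kappa$ gives $\rho\ge\alpha/2>0$.

**Step 1: a uniform estimate.** For every $L$ there is $C_L\ge1$, independent of $P$ and $T$, such that
$$E_P\Big|S_T(\omega;P)-\frac1L\sum_{t<T}R_L(P_{\omega(t)})\Big|\le C_L\sqrt T.\tag{3}$$
Indeed, the increments $X_t=S_{t+1}-S_t$ have uniformly bounded second moments, because $p\log^2p$ is bounded on $[0,1]$. The variable
$$Y_t=X_t+\dots+X_{t+L-1}-R_L(P_{\omega(t)})$$
has mean zero given $\omega(t)$, and is determined by $\omega(t+L+|h^*|)$. So $Y_t$ and $Y_{t'}$ are orthogonal when $|t-t'|\ge L+|h^*|$, and $\sum_{t<T}Y_t$ has second moment $O(T)$. The expression in (3) differs from $L^{-1}\sum_{t<T}Y_t$ by at most $2L$ terms $X_t$, with coefficients in $[-1,1]$.

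**Step 2: an equilibrium that attains $\rho$.** Consider the Markov chain on $\mathcal N$ that moves from $P$ to $P_a$ with probability $P(\omega_0=a)$. For continuous $\psi$, the map $P\mapsto\sum_aP(\omega_0=a)\psi(P_a)$ is continuous, since terms whose probability vanishes tend to zero.

Start the chain at a maximizer of $R_T$, and average its laws over the first $T$ dates. By compactness and the continuity just noted, a subsequence of these averages converges to an invariant measure with $\int R_1=\rho$. Every invariant measure satisfies $\int R_1=\int R_T/T\le M_T/T$ for all $T$, so $\rho$ is the maximum. An extreme point $\Pi$ of the set of maximizers is extreme among invariant measures, and is therefore ergodic.

Suppose that $\Pi$-almost every $P$ were deterministic in the first period. By invariance, almost every $P$ would be a point mass on an equilibrium path. Such a $P$ has $R_1(P)=0$, contradicting $\rho>0$. So there are a player $i$ and an action $a_i$ such that
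$$\bar q=\int x(P)(1-x(P))\,d\Pi>0,\qquad\text{where }x(P)=P(\omega_{0,i}=a_i).$$

By the ergodic theorem, and by (3) with $L=1$, there is a Nash equilibrium $g$ such that, in $\mu_g$-probability,
$$S_T(\omega;\mu_g)/T\to\rho,\qquad\frac1T\sum_{t<T}x_t(1-x_t)\to\bar q.$$
Here $x_t=g_i(\omega(t))(a_i)$.

**Step 3: the test dates.** For each $k\ge1$ choose $L_k$ with $M_{L_k}/L_k\le\rho+1/k$. By Proposition 4.1 and uniform continuity, there is $\eta_k>0$ such that every learning process with $e_0\le\eta_k$ has $R_{L_k}(\mu_f)/L_k\le\rho+2/k$.

Choose $0=T_0<T_1<\cdots$ so large that
$$\beta_{T_k}/\eta_k\le T_k/k^2,\qquad C_{L_k}\sqrt{T_k}\le2^{-k}T_k/k,\tag{4}$$
and so that, with $\mu_g$-probability at least $1-2^{-k}$,
$$S_{T_k}(\omega;\mu_g)\ge T_k(\rho-1/k),\qquad\sum_{t<T_k}x_t(1-x_t)\ge\bar qT_k/2.\tag{5}$$

**Step 4: processes that learn at the given speed.** Let $\mu$ be the play of a process as in part 1. Separating the dates with $e_t\le\eta_k$ from the others gives
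$$\frac1{L_k}\sum_{t<T_k}R_{L_k}(\mu_{\omega(t)})\le T_k(\rho+2/k)+\frac1{\eta_k}\sum_{t<T_k}e_t.$$
By (3), (4), Markov's inequality and the Borel-Cantelli lemma, almost surely $S_{T_k}(\omega;\mu)\le T_k(\rho+4/k)$ for all large $k$.

For any probability measure $\nu$, the ratio $\nu(\omega(T))/\mu(\omega(T))$ is a nonnegative $\mu$-supermartingale, and so is almost surely bounded. Therefore, $\mu$-almost surely,
$$S_{T_k}(\omega;\nu)\le T_k(\rho+5/k)\quad\text{for all large }k.\tag{6}$$
The same holds if a fixed history $h$ is placed in front of $\mu$. Indeed, (3) applies to every measure, and the upper bound in the first display of this step increases by at most $|h|$.

**Step 5: a convergent process that violates (6).** Put $\theta_t=\frac12k^{-1/4}$ for $T_{k-1}\le t<T_k$. Given signs $s_t\in\{-1,1\}$, let $f^s_j=g_j$ for $j\ne i$. For $h\in A^t$, let
$$f^s_i(h)(a_i')=g_i(h)(a_i')\Big[1+s_t\theta_t\big(\mathbf 1\{a_i'=a_i\}-g_i(h)(a_i)\big)\Big].$$
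Let each player believe that the others follow $g$. The strategy $f_i^s$ has the same supports as $g_i$. Against $g_{-i}$ it therefore reaches the same histories and uses only optimal actions there, so it is a best response. We have a learning process satisfying part 3.

Draw the signs independently and uniformly, and then draw $\omega$ from $\mu_{f^s}$. Since $s_t$ has mean zero and is independent of $\omega(t)$, the marginal law of $\omega$ is $\mu_g$. So almost surely (5) holds for all large $k$.

The increments of $\log[\mu_{f^s}(\omega(T))/\mu_g(\omega(T))]$ are bounded by one. For $|y|\le1/2$ we have $(1+y)\log(1+y)\ge y+y^2/3$. Hence the increment at date $t$ has mean at least $\theta_t^2x_t(1-x_t)/3$, given $s$ and $\omega(t)$.

By (4), the martingale part at $T_k$ exceeds $T_k/k$ in absolute value with probability at most $k/\sqrt{T_k}\le2^{-k}$. Thus almost surely, for all large $k$,
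$$\frac{S_{T_k}(\omega;\mu_{f^s})}{T_k}\ge\rho-\frac1k+\kappa\Big(\frac{\bar q}{24\sqrt k}-\frac1k\Big)>\rho+\frac5k.$$

By Fubini's theorem, fix $s$ for which this holds $\mu_{f^s}$-almost surely, and put $f=f^s$. Let $Z_0$ be the event that $S_{T_k}(\omega;\mu_f)>T_k(\rho+5/k)$ for all large $k$. The hypothesis in part 1 is preserved by continuation, and Step 4 with $\nu=\mu_f$ verifies (2). Take $Z=[Z_0]$.

q.e.d.

### Proof of Proposition 4.3

Assume (W). By Proposition 4.1, along almost every $\omega$ there are equilibrium paths $\xi^t$ such that the continuation play and beliefs at date $t$ approach the point mass on $\xi^t$. Call date $t$ a *surprise* if $\omega_t$ is not the most likely profile under $f(\omega(t))$. For large $t$ that profile is $\xi^t_0$.

Suppose that infinitely many surprises involve exactly one player. Along a subsequence, that player is $i$, the realized profile is $a$, and $\xi^t\to\xi$ and $\xi^{t+1}\to\xi'$. Both limits are equilibrium paths. Since $a_i$ is optimal for player $i$ at these dates, passing to the limit gives
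$$\gamma u_i(a)+\delta U_i(\xi')=U_i(\xi).$$
Consider the profile that follows $\xi$, except that in the first period player $i$ chooses $a_i$ with a small probability, after which $\xi'$ is followed. All other departures are minmaxed. Player $i$ is indifferent, and the others conform because $\xi$ is strict. This is an equilibrium whose play is not a point mass, a contradiction.

So one-player surprises occur finitely often. By Lévy's conditional Borel-Cantelli lemma, their conditional probabilities are summable. Players mix independently, so these are eventually at least half the conditional probabilities of any surprise. Hence the latter are summable too, and surprises stop.

The conditional probability of the realized tail therefore tends to one, and the distance between $\sigma^t\omega$ and $\xi^t$ tends to zero. The inequalities (1) for date zero hold on a neighborhood of the compact set of equilibrium paths. It follows that some tail of $\omega$ is an equilibrium path. A long-run event ruled out by (N) contains no such path, so (W) rules it out too.

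q.e.d.

**Lemma A.2** *Let $n=2$, and let $U(\omega)$ maximize $\lambda\cdot v$ over $F$. Suppose a Nash equilibrium $g$ follows the first $L$ periods of $\omega$ with probability $1-p\ge1/2$. Then, with $C$ depending only on $\lambda$,*
$$\lambda_i\big(V_i(g)-U_i(\omega)\big)\le C(p^2+\delta^L),\qquad i=1,2.$$

Proof - View $g_i$ as a lottery over pure strategies. Let $p_i$ be the probability of those that leave $\omega$ within $L$ periods when the opponent does not. Then $(1-p_1)(1-p_2)=1-p$, so $p_i\le p$.

Conditioning splits $g_i$ into a conforming strategy $0$ and a departing strategy $1$. Each is a best response if it has positive probability. Let $U^{kl}\in F$ be the payoff when the players use $k$ and $l$. Then $|U^{00}-U(\omega)|\le2\delta^L$, and
$$V_1(g)=U_1^{00}+p_2(U_1^{01}-U_1^{00}).$$
If $p_2=0$ we are done. Otherwise, player 2's indifference gives $|U_2^{01}-U_2^{00}|\le4p$. Feasibility gives $\lambda\cdot(U^{01}-U^{00})\le C\delta^L$. Hence $\lambda_1(U_1^{01}-U_1^{00})\le C(p+\delta^L)$, which proves the claim for $i=1$. The other case is symmetric.

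q.e.d.

**Lemma A.3** *Let $K=2|A|(|A|+1)$ and $\gamma\le1/|A|$. Every $w\in F$ is the payoff of a path all of whose tails have payoffs within $K\gamma$ of $w$.*

Proof - Write $w=\sum_ap_0(a)u(a)$, with $p_0$ a probability vector. Among the profiles with $p_t(a)\ge\gamma$, let $\omega_t$ maximize $p_t(a)-p_0(a)$. Put $p_{t+1}=(p_t-\gamma\mathbf 1_{\omega_t})/\delta$. Each $p_t$ is a probability vector, and $U(\sigma^t\omega)=\sum_ap_t(a)u(a)$.

The differences $p_t(a)-p_0(a)$ sum to zero, and those of ineligible profiles are below $\gamma$. So the chosen profile has a difference of at least $-|A|\gamma$. Its weight falls by at most $\gamma$, and no other weight falls. All differences therefore stay at least $-(|A|+1)\gamma$, which gives the bound.

q.e.d.

I call such a path a *steady path* for $w$.

### Proof of Proposition 4.4

**Step 1: geometry.** Each player has a unique worst profile, and it pays him less than $m_i$, since he can avoid it. So the interior of $F$ contains a strictly individually rational point, and also a point with some $v_i<m_i$. A suitably perturbed segment between them leaves the set $\{v\ge m\}$ at a point where exactly one constraint binds.

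Relabel the players so that this interior point $v$ has $v_1=m_1$ and $v_j>m_j$ for $j\ne1$. Choose $r>0$ such that $F$ contains the ball of radius $5r$ around $v$, and $v_j\ge m_j+5r$ for $j\neq1$.

Let $b$ minimize $u_1$, let $b^+$ maximize it, and put $c_0=m_1-u_1(b)>0$. Fix an integer $N$ with $N\min(c_0/4,r)\ge2K+2$. Constants in $O(\gamma)$ depend only on the stage game. I take $\delta$ so close to one that all such terms are small relative to $r$ and to the other fixed distances below. Constants $C$ may depend on $\delta$.

For a mixed profile $x$, put
$$D(x)=\gamma\max_{a_1}u_1(a_1,x_{-1})+\delta m_1,\qquad D=D(b)\in[m_1,m_1+2\gamma].$$
An equilibrium that starts with $x$ pays player 1 at least $D(x)$. A departure that is punished by minmaxing pays any player $i$ at most $m_i+2\gamma$.

**Step 2: episodes.** An episode is specified by a mixed profile $x$ whose support contains $b$, a target $W(a)\in\mathbb R^n$ for each $a$ in that support, and a large integer $L$. The targets satisfy:

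- $|W_j(a)-v_j|\le r$ for $j\ne1$;
- $D-\gamma c_0/2\le W_1(b)\le D$;
- for $a\ne b$, $W_1(a)\ge m_1+r$ and $(W(a)-\gamma u(a))/\delta\in F$.

Define paths $\omega^a$ with $U(\omega^a)=W(a)$ as follows. For $a\ne b$, play $a$ once and then a steady path. For $a=b$, play $b$ for $N+1$ periods and then a steady path. The payoff required of the latter is within $O(\gamma)$ of $W(b)$, so it is feasible.

*Branch $a$* consists of the first $L$ periods of $\omega^a$, followed by $N$ periods of $b^+$. In an episode the players use $x$, complete the branch of the realized profile, and start the next episode. The first player to depart from the prescribed supports is minmaxed forever. If several depart together, the one with the highest index is minmaxed. Whatever follows it, branch $a$ is worth $W(a)$ up to $2\delta^L$.

*Claim.* Suppose that player 1 values the next episode at $m_1$ or more, and that each $j\ne1$ values it at $m_j+3r$ or more. For large $L$, no minmaxed departure after the first period of the episode is profitable. Moreover, each $j\ne1$ has value above $m_j+2\gamma$ throughout.

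The values of $j\ne1$ are at least $m_j+3r-O(\gamma)$, so only player 1 needs attention. In the closing block he plays a stage best response and has a continuation value of at least $m_1$. His value $z$ at the start of that block is at least
$$m_1+5r(1-\delta^N)\ge m_1+(2K+2)\gamma.$$
For $1\le t\le N+1$,
$$U_1(\sigma^t\omega^b)=u_1(b)+\delta^{-t}\big(W_1(b)-u_1(b)\big)\ge D+t\gamma c_0/4.$$
So for large $L$ he conforms during the repetitions of $b$.

It also follows that the steady path in every branch has a payoff $w$ with $w_1\ge m_1+(2K+2)\gamma$. At a date $t<L$ in the steady part, his value is $U_1(\sigma^t\omega^a)+\delta^{L-t}(z-U_1(\sigma^L\omega^a))$. This is within $2K\gamma$ of a convex combination of $w_1$ and $z$, so it is at least $m_1+2\gamma$. The claim follows.

**Step 3: randomization is essential.** Let players $i=1,2$ each choose between $b_i$, coded $s_i=0$, and a second action, coded $s_i=1$. Every other player $j$ plays $b_j$ and has target $v_j$. Put $W_2(s)=v_2+r(-1)^{s_1+s_2}$ and
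$$W_1(0,0)=D-\gamma c_0/2,\quad W_1(0,1)=m_1+3r,\quad W_1(1,0)=m_1+2r,\quad W_1(1,1)=m_1+r.$$
Repeat the same episode forever, with $L$ large.

The four branches have equal length and the same continuation. They define a $2\times2$ game in which player 1 prefers to mismatch and player 2 to match. Let $x$ be its completely mixed equilibrium. Player 1's value is at least $m_1+r-2\delta^L$, and every other player's value is at least $m_j+3r$. So departures in the first period are unprofitable, and by the claim we have a Nash equilibrium.

Branch $b$ occurs with positive frequency. Any path beginning with it pays player 1 less than $D$, so it is a mixed pattern. This proves part 1.

For part 2, each episode has a small parameter $\varepsilon$ determined by earlier play, and $L$ is the least integer with $\delta^L\le\varepsilon^3$. Given an episode and a Nash equilibrium $g$, let $Q$ be the probability under $g$ that play begins with branch $b$. Let $\ell$ be the probability that it begins with none of the branches. I will show that there is $c>0$ such that, for all small $\varepsilon$ and all $g$,
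$$\ell\ge c\,\varphi(\varepsilon)\,Q,\qquad\text{where }\varphi(\varepsilon)=\begin{cases}\varepsilon^2&\text{if }n=2,\\ \varepsilon&\text{if }n\ge3.\end{cases}\tag{7}$$

**Step 4: two players.** In Step 1, choose $v$ so that $v_2\ne u_2(a)$ for all $a$. Raising the first coordinate of $v$, we reach the boundary of $F$ at a point $\bar v$ in the relative interior of an edge, with $\bar v_1\ge m_1+5r$. Since $u_1$ is not constant on that edge, it has an outward normal $\lambda$ with $\lambda_2=\pm1$.

*The process.* Player 1 plays $b_1$. Player 2 plays $b_2$ with probability $1-\varepsilon$ and a second action otherwise, giving the profile $b'$. Put
$$W(b)=(D-r\varepsilon,\;v_2),\qquad W(b')=\gamma u(b')+\delta w,$$
where $w$ is the point of the edge for which $W_2(b')=v_2-\lambda_2\varepsilon^2$. This point is close to $\bar v$, so $W_1(b')\ge m_1+4r$. Let $\varepsilon=1/k$, where $k$ is a large $k_0$ plus the number of earlier episodes with outcome $b'$.

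There is one exception to the punishments. If player 1 alone departs in the second period of branch $b'$, play moves to a steady path for $(m_1+r,\,v_2+\lambda_2r)$, supported by minmax threats. This continuation is an equilibrium.

Player 1 has correct beliefs. His value at the start of an episode is at least
$$(1-\varepsilon)(D-r\varepsilon)+\varepsilon(m_1+4r)-2\varepsilon^3\ge D+2r\varepsilon\ge D(x).$$
The exceptional departure pays him at most $m_1+r+O(\gamma)$, while conforming pays at least $m_1+4r-O(\gamma)$. By the claim, he optimizes.

Player 2 has correct beliefs, except that she expects the exceptional departure with probability $\tau_k$. Let $z_k$ be her payoff if branch $b$ with parameter $1/k$ is repeated forever, so $|z_k-v_2|\le2\varepsilon^3$. Evaluate branch $b'$ with the next episode worth $z_{k+1}$. Its value is affine in $\tau_k$. It is within $2\varepsilon^3$ of $v_2-\lambda_2\varepsilon^2$ at $\tau_k=0$, and within $O(\gamma)$ of $v_2+\lambda_2r$ at $\tau_k=1$. So it equals $z_k$ for some $\tau_k\in(0,C/k^2)$.

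With this choice, her values at the starts of episodes are the $z_k$, and she is indifferent whenever she mixes. All her values exceed $m_2+2\gamma$, so she optimizes. Along any history there is at most one exceptional period for each $k$. Since $\sum_{k\ge k_0}\tau_k\le\eta$ for large $k_0$, the grain of truth has size $1-\eta$.

The number of outcomes $b$ at parameter $1/k$ is at least $k$ with probability $(1-1/k)^k\ge1/4$, independently across $k$. Therefore, almost surely,
$$\sum_{\text{episodes with outcome }b}\varphi(\varepsilon)=\infty.\tag{8}$$

*Proof of (7).* Suppose that $Q>0$ and $\pi=\ell/Q<c\varepsilon^2$, with $c\le1$. In the first period of $g$, each player puts probability at most $\pi$ outside the prescribed support. Let $y$ be the probability of player 2's second action. Then $1-Q\le y+\pi$, and
$$D-2\gamma(y+\pi)\le V_1(g)\le D-r\varepsilon+2\varepsilon^3+2(y+\pi).$$
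Hence $y\ge r\varepsilon/8$ for small $\varepsilon$. Given $b'$ in the first period, the branch is therefore left with probability $p\le2\pi/y\le16c\varepsilon/r$. Given $b$, it is left with probability at most $\pi$.

Player 2's payoff from $b_2$ is thus within $C(\pi+\varepsilon^3)$ of $v_2$. Her payoff from the second action is within $2\pi$ of $\gamma u_2(b')+\delta V_2(g_{b'})$. By Lemma A.2,
$$\lambda_2\big(\gamma u_2(b')+\delta V_2(g_{b'})\big)\le\lambda_2v_2-\varepsilon^2+C(p^2+\varepsilon^3).$$
She uses both actions, so the two payoffs are equal. This gives
$$\varepsilon^2\le C(\pi+p^2+\varepsilon^3)\le C(c+\varepsilon)\varepsilon^2,$$
which is false for small $c$ and $\varepsilon$.

**Step 5: three or more players.**

*The process.* Players $j=2,3$ each choose a second action ($s_j=1$) with probability $q$, and $b_j$ ($s_j=0$) otherwise. The remaining players play their parts of $b$. Put
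$$W_j(s)=v_j+r(s_2-q)(s_3-q)\quad(j=2,3),\qquad W_j(s)=v_j\quad(j>3),$$
and $W_1(s)=m_1+r$ for $s\ne(0,0)$.

Let $J(y_2,y_3)$ be the expectation of $W_1$ minus $D(x)$, when $x$ gives the second actions probabilities $y_2$ and $y_3$. Define $W_1(b)$ by $J(q,q)=-r\varepsilon/4$. At these probabilities,
$$(1-q)^2\big(W_1(b)-D\big)=D(x)-D-\frac{r\varepsilon}4-(2q-q^2)(m_1+r-D),$$
and $|D(x)-D|\le4\gamma q$. So we may fix $q\le1/4$, depending on $\delta$, such that for all small $\varepsilon$,
$$D-\gamma c_0/2\le W_1(b)\le D-rq.$$
The function $J$ is Lipschitz, uniformly in $\varepsilon$. It satisfies $J(0,0)\le-rq$ and
$$J(q+\varepsilon,q)\ge-\frac{r\varepsilon}4+\varepsilon(1-q)(m_1+r-D)-2\gamma\varepsilon\ge\frac{r\varepsilon}4.$$

Number the episodes $k=k_0,k_0+1,\dots$. Player 1 gives prior probability $1-\eta$ to player 2's true strategy. He gives probability $\eta$ to the strategy that differs only in using $q+1/k$ in episode $k$. His other beliefs are correct. Let $\varepsilon_k$ be $1/k$ times his posterior on the alternative, which depends only on the past values of $s_2$.

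He then forecasts the probability $q+\varepsilon_k$. Since $J(q+\varepsilon_k,q)>2\varepsilon_k^3$, he conforms in the first period and values the episode at $m_1$ or more. By the claim, he optimizes.

The likelihood ratio of the alternative is
$$\prod_k\Big(1+\frac{s_{2,k}-q}{kq(1-q)}\Big).$$
The random terms are independent and centered, with square-summable bounds. So the product converges almost surely to a positive limit, and $\inf_kk\varepsilon_k>0$. The outcome $b$ occurs independently across episodes, with probability $(1-q)^2$. Hence (8) holds.

Player 3's beliefs are correct except for his forecast $y$ of $s_2$ in each episode, which I now choose. Assign arbitrary values in $[-1,1]$ to the histories at which episodes start. In each episode, the difference between the payoffs of his two actions is affine in $y$, and within $4\varepsilon^3$ of $r(y-q)$. It has a unique zero, which satisfies $|y-q|\le4\varepsilon^3/r$. The common payoff there is within $6\varepsilon^3$ of $v_3$.

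Taking this payoff as the new value defines a continuous map of a countable product of copies of $[-1,1]$ into itself. By Tychonoff's fixed point theorem it has a fixed point. With the corresponding forecasts, player 3 is indifferent whenever he mixes, and by the claim he optimizes. Player 2 is treated symmetrically.

In episode $k$ these forecasts give each action at least $1-Ck^{-3}$ times its true probability. For large $k_0$, the grain of truth therefore has size $1-\eta$.

*Proof of (7).* Suppose that $Q>0$ and $\pi=\ell/Q<c\varepsilon$, with $c\le1$. Let $y_2,y_3$ be the probabilities of the second actions in the first period of $g$. The lower bound on player 1's equilibrium payoff gives
$$J(y_2,y_3)\ge-C(\pi+\varepsilon^3).\tag{9}$$
Since $J(0,0)\le-rq$, one of $y_2,y_3$ is bounded below by a positive constant independent of $\varepsilon$. Say it is $y_2$.

Then player 2 uses both actions, and given either one, the probability of not completing a branch is at most $C\pi$. Her indifference yields $|y_3-q|\le C(\pi+\varepsilon^3)$. In particular $y_3\ge q/2$, and player 3's indifference yields the same bound on $|y_2-q|$. So
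$$J(y_2,y_3)\le-r\varepsilon/4+C(\pi+\varepsilon^3),$$
which contradicts (9) for small $c$ and $\varepsilon$.

**Step 6: the test.** Take $k_0$ so large that (7) applies to all episodes. Let $Z_0$ be the set of paths that contain no departure and satisfy (8). The constructed process gives $Z_0$ probability one.

Let play consist of a fixed history $h$ followed by any Nash equilibrium. Start with one unit of capital. After each episode that begins after $h$, multiply the capital by $1+c\varphi(\varepsilon)$ if branch $b$ was played, by $1$ if another branch was played, and by $0$ otherwise.

Continuations after histories of positive probability are equilibria. So by (7) the factor has conditional mean $1-\ell+c\varphi(\varepsilon)Q\le1$. The capital is a nonnegative supermartingale, and is almost surely bounded. It is unbounded on $Z_0$. This verifies (2), so (N) rules out $[Z_0]$.

q.e.d.

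### Proof of Proposition 4.5

Regularity and the implicit function theorem give $\zeta>0$ and finitely many Lipschitz maps $X_j$, defined on the games within $\zeta$ of $u$, whose values are exactly the equilibria of those games. Each $X_j$ has a fixed support, gives every profile in it probability at least $\zeta$, and depends only on the payoffs at those profiles. Unused actions are strictly inferior. Constants below do not depend on small $\delta$.

Let $B_i(h)$ be player $i$'s optimal payoff against $(f^i_{-i})_h$. For any function $B'$ from histories to $[-1,1]^n$, let $\Gamma_{B'}(h)$ be the stage game with payoffs $u(a)+(\delta/\gamma)B'(h,a)$. If $\mu_f(h)>0$, then $f_i(h)$ is a best response to $f^i_{-i}(h)$ in $\Gamma_B(h)$.

Put $\hat e(h)=\sum_i\|f(h)-f^i(h)\|$. Against $f(h)$, each action in use falls short of a best response by at most $C\hat e(h)$. Adding these shortfalls to the payoffs gives a game $\Gamma'$ in which $f(h)$ is an equilibrium.

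Call $h$ *good* if $\mu_f(h)>0$ and $\hat e(h)$ is below a small constant. For small $\delta$, the game $\Gamma'$ is then within $\zeta$ of $u$, so $f(h)=X_{j(h)}(\Gamma')$ for some $j(h)$. At other histories choose $j(h)$ arbitrarily.

Map $B'$ to the function whose value at $h$ is $\gamma$ times the payoff of the equilibrium $X_{j(h)}$ in $\Gamma_{B'}(h)$. For small $\delta$ this is a contraction in the supremum norm. Let $B^*$ be its fixed point, and put $g(h)=X_{j(h)}(\Gamma_{B^*}(h))$. By the one-shot deviation principle, $g$ is subgame perfect.

Let $Y(h)=|B(h)-B^*(h)|+\|f(h)-g(h)\|$. At a good history, for small $\delta$,
$$Y(h)\le C\hat e(h)+C\delta\max_{a\in\operatorname{supp}f(h)}Y(h,a)\le C\hat e(h)+\tfrac12\sum_af(h)(a)\,Y(h,a).$$
Since $Y$ is bounded, the last bound holds, with a larger $C$, at every history of positive probability.

Let $H^i_{t,k}$ be as in Lemma A.1 for $\mu_f$ and $\mu_{f^i}$. The expected distance between two conditional distributions is at most twice the distance between the joint distributions. So $E[\hat e(\omega(t+k))\mid\omega(t)]\le2\sum_iH^i_{t,k+1}$. Iterating the bound on $Y$ gives
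$$Y(\omega(t))\le C\sum_i\sum_k2^{-k}H^i_{t,k}.$$
By Lemma A.1, almost surely $\sum_tY(\omega(t))^2<\infty$, and all late histories are good.

Let $g'$ equal $g$ at good histories and $f$ elsewhere. It has the same supports as $f$, and the squared Hellinger distance between $f(h)$ and $g'(h)$ is at most $CY(h)^2$. Absolute continuity on finite histories, together with almost sure summability of these distances, implies $\mu_f\ll\mu_{g'}$. This is the Kabanov-Liptser-Shiryaev theorem (Shiryaev (96), Chapter VII, Section 6). By Blackwell and Dubins (62), the continuation plays of $f$ and $g'$ merge in total variation, $\mu_f$-almost surely.

The conditional probability of ever meeting a history that is not good tends to zero under $f$, and hence also under $g'$. So the continuation plays of $g'$ and $g$ merge as well.

Finally, let $Z$ be a long-run event ruled out by (N). Then $\mu_f(Z\mid\omega(t))=\mu_{f_{\omega(t)}}(Z)\to0$ almost surely, so $\mu_f(Z)=0$.

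q.e.d.

### Proof of Proposition 4.6

Let $\delta$ be small. At each history it reaches, a Nash equilibrium prescribes an equilibrium of a game within $\zeta$ of $u$. If all equilibria of $u$ are pure, every equilibrium play is therefore a single path of strict stage equilibria. Proposition 4.3 gives the first row.

If some stage equilibrium is not pure, its support contains two profiles that differ in one player's action. By genericity, one of them is not a stage equilibrium. For small $\delta$ that profile is a mixed pattern, and repeating the stage equilibrium produces it with positive frequency. Propositions 4.2 and 4.5 give the second row. Propositions 4.2 and 4.4 give the fourth.

For the third row, separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot u(a)\le\lambda\cdot m$ for all $a$. Let $I$ be the support of $\lambda$, and let $\Phi$ be the set of profiles at which equality holds. By genericity, $|\Phi|\le|I|$, and the vectors $u_I(a)$ for $a\in\Phi$ are affinely independent. Every equilibrium, of the stage game or of the repeated game, pays at least $m$. So it uses only profiles in $\Phi$, and pays each $i\in I$ exactly $m_i$.

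Let $x$ be a stage equilibrium, and suppose that $k\ge1$ players mix in it. Then $k<2^k\le|\Phi|\le|I|$, so some $i\in I$ plays a pure action $a_i$. By regularity, $a_i$ remains his best response near $x_{-i}$. Hence $u_i(a_i,\cdot)$ has a local minimum, equal to $m_i$, at $x_{-i}$.

On the product of the simplices spanned by the opponents' supports, this function is affine in each factor, and therefore harmonic. An interior local minimum makes it constant, which contradicts genericity.

So $x$ is a strict pure equilibrium $a^*$, with $u_I(a^*)=m_I$. By affine independence, every equilibrium of the repeated game plays $a^*$ in every period. This path is strict, and Proposition 4.3 applies.

q.e.d.
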